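# A Simple Algorithm for Pseudoarboricity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pseudoarboricity of a graph is the least number of pseudoforests that partition its edges. Blumenstock (2016) proved seven runtime bounds for computing it on simple graphs, six of them under conditions on the maximum density. We derive all seven from one short, self-contained argument. For every simple graph without isolated vertices, our algorithm finds an optimal partition deterministically in $\mathcal{O}(|E|\min(\sqrt{|E|},|V|^{2/3}))$ time. Vertices take edges from one another while a common capacity rises in unit steps, and the few edges left over are inserted one by one. No binary search, approximation scheme or flow subroutine is needed. Almost-linear maximum flow algorithms give an asymptotically better bound; our aim is an elementary proof.

## 1 Introduction

**1.1 Preliminaries and Problem Definition** Throughout, $G=(V,E)$ is a simple graph with at least one edge, given by incidence lists. We assume that isolated vertices have been discarded, so $|V|\le 2|E|$. For $S\subseteq V$, let $E[S]$ be the set of edges with both ends in $S$. The maximum density of $G$ is

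$$d^* := \max_{\emptyset\ne S\subseteq V}\frac{|E[S]|}{|S|}.$$

A *pseudoforest* is a graph in which no component has more edges than vertices, or equivalently, more than one cycle. The *pseudoarboricity* $P(G)$ is the least number of pseudoforests that partition $E$. The following is the main theorem of [1].

THEOREM 1.1. (BLUMENSTOCK [1, THEOREM 1.2]) *For a simple graph satisfying the condition in any row of Table 1, $P(G)$ and a partition into $P(G)$ pseudoforests can be found within the runtime given in that row.*

Table 1: The bounds of [1]. As usual, the factors $\log\log d^*$ and $\log^* d^*$ are read as being at least one.

| Claim | Condition on $d^*$ | Runtime |
|---|---|---|
| (0) | $\Omega(\sqrt{\lvert E\rvert})$ | $\mathcal{O}(\lvert E\rvert^{3/2})$ |
| (I) | none | $\mathcal{O}(\lvert E\rvert^{3/2}\sqrt{\log\log d^*})$ |
| (II) | $\mathcal{O}(\sqrt{\lvert E\rvert}/\log\lvert V\rvert)$ | $\mathcal{O}(\lvert E\rvert^{3/2}\log^* d^*)$ |
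| (III) | $\mathcal{O}(\sqrt{\lvert E\rvert}/\log^2\lvert V\rvert)$ | $\mathcal{O}(\lvert E\rvert^{3/2})$ |
| (IV) | $\mathcal{O}((\lvert V\rvert\log\log\lvert V\rvert)^{2/3}/\log\lvert V\rvert)$ | $\mathcal{O}(\lvert E\rvert(\lvert V\rvert\log\log d^*)^{2/3})$ |
| (V) | $\mathcal{O}(\lvert V\rvert^{2/3}/\log\lvert V\rvert)$ | $\mathcal{O}(\lvert E\rvert\lvert V\rvert^{2/3}\log^* d^*)$ |
| (VI) | $\mathcal{O}(\lvert V\rvert^{2/3}/\log^2\lvert V\rvert)$ | $\mathcal{O}(\lvert E\rvert\lvert V\rvert^{2/3})$ |

**1.2 Related Work**

**Pseudoarboricity** Picard and Queyranne [2] show that $P(G)=\lceil d^*\rceil$. By a theorem of Frank and Gyárfás [3], this is also the smallest maximum indegree of an orientation of $G$. Venkateswaran [4] finds such an orientation in $\mathcal{O}(|E|^2)$ time by reversing paths. Gabow and Westermann [5] compute $P(G)$ in $\mathcal{O}(|E|\min(\sqrt{|E|\log|V|},(|V|\log|V|)^{2/3}))$ time with a balanced binary search.

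Blumenstock's proof of Theorem 1.1 (see also his thesis [6]) extends the analysis of Dinitz's algorithm to networks with large source and sink arc capacities. It narrows the search interval with a greedy 2-approximation and Kowalik's approximation scheme [7], using different parameters for different claims. It also calls the Gabow-Westermann algorithm and Gabow's arboricity algorithm [8]. The experimental study of Reinstädtler et al. [9] from 2024 cites claim (I) as the best general bound.

A second route to Theorem 1.1 is a binary search with the almost-linear flow algorithm of van den Brand et al. [10]. This takes $|E|^{1+o(1)}$ time, as spelled out by Gholami et al. [11, Proposition 2.3]. A recent preprint [12] gives a flow algorithm with near-linear expected runtime. These bounds are better than ours. The reduction is short, but the difficulty then lies in the flow algorithm.

**Labels and Augmenting Paths** The ingredients of our algorithm are known. Its labels and list scans are those of the push-relabel method of Goldberg and Tarjan [13], in a form resembling Bertsekas's auction algorithm [14]. Gallo et al. [15] keep such labels while a capacity parameter changes monotonically. The counting argument that finds a small cut among many layers is that of Even and Tarjan [16].

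Ahuja and Orlin [17] solve unit capacity flow problems by stopping a label-based algorithm early and finishing with augmenting paths. Quanrud [18], building on Frank and Miklós [19], does so for the union of a given number of independent sets of a matroid. These two-stage algorithms are the closest in form to ours. Gabow and Tarjan [20] solve bottleneck matching by first finding a threshold at which the matching is nearly maximum, and then raising it as needed during single augmentations.

**1.3 Contributions**

- We combine bounded labels with a rising capacity and a simple rule: raise the capacity if many edges are still unassigned. This rule never overshoots $P(G)$ (Lemma 3.2). As the labels are never reset, all capacities together cost as much as the classical bound for testing a single one.
- We obtain one bound that implies every row of Table 1, without the conditions on $d^*$ and without the logarithmic factors. The proof uses none of the results cited above.

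THEOREM 1.2. *For a simple graph $G=(V,E)$ without isolated vertices, $P(G)$ and a partition of $E$ into $P(G)$ pseudoforests can be computed deterministically in time*

$$\mathcal{O}\left(|E|\min\left(\sqrt{|E|},\,|V|^{2/3}\right)\right).$$

## 2 Bounds for Pseudoarboricity

We work with partial assignments of edges to vertices. Each edge is either *free* or *owned* by exactly one of its two ends. The following lemma is standard (cf. [2, 7]).

LEMMA 2.1. *If no edge is free and every vertex owns at most $k$ edges, then $E$ can be partitioned into $k$ pseudoforests in $\mathcal{O}(|E|+k)$ time, and*

$$\lceil d^*\rceil\le P(G)\le k.$$

*Proof.* Let each vertex give its edges distinct colors from $\{1,\dots,k\}$. In a component of a color class, the edges have distinct owners, all in that component. Hence each color class is a pseudoforest, and $P(G)\le k$.

A subgraph of a pseudoforest is a pseudoforest, so a pseudoforest contains at most $|S|$ edges of $E[S]$. Thus $|E[S]|\le P(G)|S|$ for all $S\subseteq V$, which gives $\lceil d^*\rceil\le P(G)$. □

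It therefore suffices to assign all edges, starting with the capacity $k=0$ and incrementing it only when $k<d^*$.

## 3 Pseudoarboricity Without a Binary Search

**3.1 The Algorithm** Let $\lambda:=\lceil\min(\sqrt{|E|},|V|^{2/3})\rceil$, so that

$$|E|\le\lambda^2\quad\text{or}\quad|V|^2\le\lambda^3. \tag{3.1}$$

Every vertex $v$ has a *label* $\ell(v)\in\{1,\dots,2\lambda\}$ and a pointer into its incidence list, initially at the first edge. For an edge $e$, we write $\ell(e)$ for the current label of its owner, and $\ell(e)=0$ if $e$ is free. An *owned path* is a path $w_0,\dots,w_r$, with $r\ge0$, in which each edge $w_{i-1}w_i$ is owned by $w_{i-1}$.

```
 1  k ← 0; all edges are free; all vertices have label 1

    First stage
 2  while more than λ edges are free:
 3      k ← k + 1
 4      while some vertex v with ℓ(v) < 2λ owns fewer than k edges:
 5          let e be the edge at v's pointer; advance the pointer cyclically
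 6          if ℓ(e) < ℓ(v): make v the owner of e
 7          if e is the last edge of v's list: ℓ(v) ← ℓ(v) + 1

    Second stage
 8  for each free edge e:
 9      R ← the vertices reachable by owned paths from the ends of e
10      if every vertex of R owns k edges: k ← k + 1
11      choose an owned path w_0, …, w_r from an end of e
            to a vertex that owns fewer than k edges
12      give e to w_0, and give w_{i-1}w_i to w_i for i = 1, …, r
```

No vertex ever owns more than $k$ edges. Indeed, line 6 adds one edge to a vertex that has fewer than $k$. Line 12 does the same for $w_r$ and leaves the number of edges owned by every other vertex unchanged.

The path in line 11 always exists. Either $R$ already contains a vertex with fewer than $k$ edges, or line 10 has just incremented $k$ and a path of length zero will do.

**3.2 The Capacity Never Overshoots** The first stage maintains the following invariant, which does not involve $k$.

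LEMMA 3.1. *During the first stage, $\ell(v)\le\ell(e)+1$ for every edge $e$ and each end $v$ of $e$.*

*Proof.* The value $\ell(e)$ never decreases, because vertex labels only grow and a change of owner in line 6 increases it. The claim is trivial if $\ell(v)=1$. If $\ell(v)=i+1\ge2$, then $v$ went through its whole list while its label was $i$. After it executed line 6 for $e$ in that pass, we had $\ell(e)\ge i$. □

LEMMA 3.2. *Whenever the algorithm is about to increment $k$, we have $k<d^*$.*

*Proof.* It suffices to find a vertex set $S$ with $|E[S]|>k|S|$.

Consider line 10. The free edge $e$ and the $k|R|$ edges owned by vertices of $R$ all have both ends in $R$. So we can take $S=R$.

Now consider line 3. More than $\lambda$ edges are free, and every vertex with label below $2\lambda$ owns exactly $k$ edges. The latter is trivial for $k=0$, and otherwise holds because the loop in line 4 has ended. Define the disjoint sets

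$$W_j:=\{v\in V\mid \ell(v)\in\{2j-1,\,2j\}\},\qquad j=1,\dots,\lambda.$$

One of them satisfies $|E[W_j]|\le\lambda$. If $|E|\le\lambda^2$, this follows by averaging. Otherwise $|V|^2\le\lambda^3$ by (3.1). The smallest set then has at most $|V|/\lambda$ vertices and, as $G$ is simple, spans at most $|V|^2/\lambda^2\le\lambda$ edges.

Fix such a $j$ and let

$$S:=\{v\in V\mid\ell(v)\le 2j-1\},\qquad A:=\{e\in E\mid \ell(e)\le 2j-1\}.$$

The set $A$ consists of the free edges and the edges owned by vertices of $S$, so $|A|>\lambda+k|S|$. If $e\in A$ has an end $v\notin S$, then Lemma 3.1 gives

$$2j\le\ell(v)\le\ell(e)+1\le 2j.$$

Thus $v$ has label $2j$, and $e$ is owned by its other end, which has label $2j-1$. Hence $A\subseteq E[S]\cup E[W_j]$, and

$$|E[S]|\ge|A|-\lambda>k|S|.\qquad\square$$

**3.3 Runtime and Optimality** We can now prove both theorems.

*Proof (Theorem 1.2).* By Lemma 3.2, we have $k\le\lceil d^*\rceil\le|E|$ at all times. In particular, line 3 is executed at most $|E|$ times.

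The label of a vertex $v$ increases after each pass through its list, and $v$ is no longer selected once its label is $2\lambda$. Labels and pointers are never reset. Hence, over all values of $k$ together, lines 5–7 are executed at most

$$\sum_{v\in V}(2\lambda-1)\deg(v)<4\lambda|E|$$

times.

Each of these steps takes constant time. We store the owner of each edge, the number of edges owned by each vertex, and the number of free edges. The vertices with label below $2\lambda$ are kept in two doubly linked lists, one for those owning fewer than $k$ edges and one for those owning exactly $k$. Line 4 takes any vertex of the first list, and lines 5–7 affect the membership of at most two vertices. When line 3 is reached, the first list is empty, so the update consists of swapping the two lists.

The second stage handles at most $\lambda$ edges, each with one breadth-first search in $\mathcal{O}(|E|)$ time. The total runtime is thus $\mathcal{O}(\lambda|E|)$.

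At the end, no edge is free and every vertex owns at most $k$ edges. Lemma 2.1 yields a partition into $k$ pseudoforests in $\mathcal{O}(|E|)$ time, and

$$k\le\lceil d^*\rceil\le P(G)\le k.$$

So $k=P(G)$ and the partition is optimal. □

*Proof (Theorem 1.1).* The runtime in Theorem 1.2 is in $\mathcal{O}(|E|^{3/2})$, which gives claims (0)–(III). It is also in $\mathcal{O}(|E||V|^{2/3})$, which gives claims (IV)–(VI). □

## 4 Conclusion and Outlook

All bounds of Table 1 follow from one algorithm, whose analysis consists of an invariant on labels and a counting argument. The proof also recovers the identity $P(G)=\lceil d^*\rceil$. Directing each edge towards its owner gives an orientation whose maximum indegree is smallest possible, since Lemma 2.1 applies to every orientation.

The absence of parallel edges was used only for the $|V|^{2/3}$ term. With $\lambda=\lceil\sqrt{|E|}\rceil$, the same proof gives $\mathcal{O}(|E|^{3/2})$ time for loopless multigraphs. We have not implemented the algorithm, and it remains to be seen how it compares in practice with the methods tested in [1, 9].
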